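# The Price of Not Knowing the Output Structure: Nearly Tight Competitive Ratios for Online Multiple-Output Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online multiple-output regression methods such as MORES penalize coefficient changes and residual errors in Mahalanobis norms that are not known in advance. We study the limits of this approach. The cost of a learner is the total unsquared norm of its changes and residuals. Its *distortion* is the competitive ratio that it achieves in all Mahalanobis norms simultaneously, up to an additive tolerance $\eta\le1$. For $d\ge8$ inputs, $m$ outputs and $T\ge d^3$ bounded samples, we prove that every learner has distortion at least of order $\sqrt{d\min(m,d)}$. We attain this bound up to logarithmic factors in $T$ and $1/\eta$, and no tolerance is needed when $m\ge d$. One known norm, in contrast, admits the ratio $O(\sqrt d\log T)$ for every $m$. Learners that treat $m\ge3$ outputs independently have distortion at least of order $d$ when $\eta\le1/(3d)$, and one of them achieves $O(d\log^{5/2}T)$. In this regime, up to logarithms, coupling the outputs gains a factor $\sqrt{d/m}$ for $m\le d$ and nothing for larger $m$. Finally, for $m,T\ge d^{6d}$ the lower bound rises to order $d^{3/2}$, although a single output admits $O(d)$ at every horizon.

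## 1 Introduction

Many data streams carry several related responses, such as the joint torques of a robot or the readings of a weather station. A model for such a stream must be revised as samples arrive, and it should change no more than the data require.

In batch regression, relations among the responses are commonly described by a covariance matrix [3]. Online multi-task methods use a similar matrix, either given [4] or learned [5]. The passive-aggressive algorithm [2] updates a single-output model by the smallest change that fits the new sample. Li et al. [1] combine these ideas in MORES, which measures the coefficient change and the residual errors in two learned Mahalanobis norms. They argue that the outputs should not be updated as independent tasks. Their analysis concerns convergence to a constant model, and leaves open how much coupling can gain on an evolving stream.

MORES estimates the structure of the coefficient change from its own increments. Those increments should therefore reflect the data in every output direction. If some combination of the outputs is explained by a model that hardly moves, the learner should hardly move in that combination. We call the factor by which a learner can violate this requirement its *distortion*. For one output it is a competitive ratio for chasing hyperplanes, and is $O(\min(d,\sqrt{d\log T}))$ [6], [7]. We know of no earlier bounds for the simultaneous problem with several outputs.

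In this paper we determine the optimal distortion up to logarithmic factors. The lower bounds below assume $d\ge8$, $T\ge d^3$ and $\eta\le1$, and $c>0$ is an absolute constant.

First, every learner, including MORES with any parameters, has distortion at least $c\sqrt{d\min(m,d)}$. A learner that treats three or more outputs independently has distortion at least $cd$ if $\eta\le1/(3d)$ (Theorems 3.2 and 3.3).

Second, these bounds are nearly attained. A learner that couples the outputs through a learned metric achieves $O(\sqrt{md\log(T/\eta)}\log T)$ for $\eta>0$. A linear learner that treats them independently achieves $O(d\log^{5/2}T)$ for every $m$, with $\eta=0$ (Theorems 2.6 and 2.8). Both know $T$, and we do not claim that either is efficient.

Third, the dependence on $T$ cannot be removed from the last bound. For $m,T\ge d^{6d}$, every learner has distortion at least $cd^{3/2}$ (Theorem 3.4).

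## 2 Online Multiple-Output Regression under All Structures

On round $t=1,\dots,T$ the learner receives $x_t\in\mathbb R^d$, predicts $P_{t-1}x_t$, receives $y_t\in\mathbb R^m$, and chooses $P_t\in\mathbb R^{m\times d}$. We take $P_0=0$, $\|x_t\|=1$, $\|y_t\|\le1$ and $T\ge2$. The stream is otherwise arbitrary. Unmarked vector norms are Euclidean, and $\Delta$ denotes the increment from the previous round.

### 2.1 Objective Function

For $\Omega\succeq0$ let $\|Z\|_\Omega=\sqrt{\operatorname{tr}(Z^\top\Omega Z)}$, and define
$$J_\Omega(P)=\sum_{t=1}^T\big(\|P_t-P_{t-1}\|_\Omega+\|y_t-P_tx_t\|_\Omega\big).$$
This cost also bounds the total prediction error $\sum_t\|y_t-P_{t-1}x_t\|_\Omega$.

It differs from the objective of [1] in using one metric, only the current residual, and unsquared norms. With squares, an offline path could spread an unannounced unit change over $T$ rounds at cost $1/T$, so no useful multiplicative guarantee would exist.

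A learner has **distortion $C$ at tolerance $\eta\in[0,1]$** if, on every stream,
$$J_\Omega(P)\le C\Big(\inf_{P^*}J_\Omega(P^*)+\eta\Big)\quad\text{for all }\Omega\succeq0\text{ with }\operatorname{tr}\Omega=1. \tag{1}$$
Here $P^*$ ranges over all sequences with $P_0^*=0$. A learner is **separable** if row $i$ of $P_t$ depends only on the inputs and on output $i$. For a randomized learner we use the expected cost. Since $J_\Omega$ is convex, replacing $P_t$ by its expectation does no harm, so we consider only deterministic learners.

For a vector path starting at $\theta_0=0$, let $V(\theta)=\sum_t\|\Delta\theta_t\|$ be its length. For a scalar stream $z$, let $N(z)$ be the least length of a path with $x_t^\top\theta_t=z_t$ for all $t$. Write $y^v_t=v^\top y_t$. It will be convenient to work with the condition
$$P_tx_t=y_t\ \text{ for all }t,\qquad V(P^\top v)\le C\big(N(y^v)+\eta\|v\|\big)\ \text{ for all }v\in\mathbb R^m. \tag{2}$$

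**Lemma 2.1.** *A learner satisfying (2) has distortion at most $3C$. Conversely, a learner of distortion $C$ yields one satisfying (2) with constant $2C$, and separability is preserved.*

*Proof.* For any sequence $P$, the sequence $\tilde P_t=P_t+(y_t-P_tx_t)x_t^\top$ interpolates the stream and satisfies $J_\Omega(\tilde P)\le2J_\Omega(P)$. For unit $v$, the choice $P_t^*=v\theta_t^\top$ shows that $\inf J_{vv^\top}\le N(y^v)$. These two facts give the converse.

For the first claim, draw a centered Gaussian $v$ with covariance $\Omega$. Then $\sqrt{2/\pi}\,\|Z\|_\Omega\le\mathbb E\|Z^\top v\|\le\|Z\|_\Omega$. Take expectations in (2), using $N(y^v)\le V(\tilde P^{*\top}v)$ and $2\sqrt{\pi/2}<3$. ∎

**Remark 2.2.** The basic formulation SOMOR of [1], with zero error threshold, projects onto each new constraint. Its distortion is at least of order $\sqrt T$ already for $d=2$. Alternate two inputs at angle $\phi=T^{-1/2}$, and generate the output by a constant unit model orthogonal to the first input. The successive moves then have lengths $\sin\phi\cos^j\phi$ for $0\le j\le T-2$.

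### 2.2 Optimization Procedure

**Updating with a known metric.** We use one external result, Sellke's theorem [6, Theorem 1.1]. Given at most $T$ closed convex sets in Euclidean $\mathbb R^d$ one at a time, a deterministic online algorithm visits them in order, starting from the origin, along a path at most $\kappa_0=O(\sqrt{d\log T})$ times longer than the shortest such path.

**Lemma 2.3.** *There is $\kappa=O(\sqrt d\log T)$, with $\kappa\ge1$ and independent of $m$, for which the following holds. Given at most $T$ pairs $(x_t,R_t)$ with arbitrary $R_t\in\mathbb R^m$, an online rule produces $Q_t\in\mathbb R^{d\times m}$ with $Q_0=0$ and $Q_t^\top x_t=R_t$. On every prefix, its Frobenius length is at most $\kappa$ times the minimum.*

*Proof.* Let $v$ be uniform on $\{\pm1\}^m$. Let $\theta(v)$ be Sellke's path for the hyperplanes $x_t^\top\theta=v^\top R_t$, and put $Q_t=\mathbb E[\theta_t(v)v^\top]$. Then $Q_t^\top x_t=R_t$.

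Choose $Z_t$ with $\|Z_t\|_F=1$ and $\langle Z_t,\Delta Q_t\rangle=\|\Delta Q_t\|_F$. We have
$$\sum_t\|\Delta Q_t\|_F=\mathbb E\sum_t\Delta\theta_t(v)^\top Z_tv\le\kappa_0\big(\mathbb E N(R^v)^2\big)^{1/2}\big(\mathbb E\max_t\|Z_tv\|^2\big)^{1/2}.$$
By Minkowski's inequality, the first square root is at most the minimum Frobenius length. For a standard Gaussian $g$,
$$\mathbb E e^{\|Z_tv\|^2/4}=\mathbb E e^{g^\top Z_tv/\sqrt2}\le\mathbb E e^{\|Z_t^\top g\|^2/4}\le\sqrt2 .$$
Hence $\mathbb E\max_t\|Z_tv\|^2\le4\ln(\sqrt2\,T)$. ∎

Applied to $R_t=\Omega^{1/2}y_t$, this gives the ratio $2\kappa$ for any one known $\Omega\succ0$.

**Updating the metric.** We keep an invertible $U\in\mathbb R^{m\times m}$, representing the metric $(U^\top U)^{-1}$, and a base model $\Theta\in\mathbb R^{d\times m}$. Both are fixed during a *window*. In a window opened on round $r$, we apply Lemma 2.3, starting from $Q_{r-1}=0$, to the residuals
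$$R_s=U^{-\top}(y_s-\Theta^\top x_s),\qquad s\ge r.$$
Let $\omega_t$ be the minimum Frobenius length for these residuals on rounds $r,\dots,t$. While $\omega_t\le4$, we play $P_t^\top=G_t:=\Theta+Q_tU$, which interpolates $y_t$.

On the first round with $\omega_t>4$, we close the window and put $Q_t=0$. Including this return, the path $Q$ has length at most $8\kappa$. Omitting zero increments, define
$$A=\frac1{32\kappa}\sum_{s=r}^t\frac{\Delta Q_s^\top\Delta Q_s}{\|\Delta Q_s\|_F},\qquad D=(\mathbf I-A)^{1/2}.$$
Thus $\operatorname{tr}A\le1/4$. Next choose vectors $\lambda_r,\dots,\lambda_t\in\mathbb R^m$ such that $L_s=\sum_{j=s}^t\lambda_jx_j^\top$ and $W=\sum_{s=r}^t\lambda_sR_s^\top$ satisfy
$$\|L_s\|_F\le\tfrac12\quad(r\le s\le t),\qquad W\succeq0,\qquad\operatorname{tr}W=2. \tag{3}$$

Such vectors exist. By convex duality, $\omega_t$ is the maximum of $\operatorname{tr}W$ subject to $\|L_s\|_F\le1$ for all $s$. By polar decomposition, multiplying an optimal solution by an orthogonal matrix makes $W\succeq0$ without decreasing its trace. Scaling by a factor below $1/2$ then gives (3).

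With $L=L_r$, the update is
$$U^+=(\mathbf I+LL^\top)^{-1}(D+W)U,\qquad\Theta^+=\Theta+L^\top U^+. \tag{4}$$
Since $D\preceq\mathbf I$, we have $\det(D+W)\ge(1+\operatorname{tr}W)\det D\ge3\sqrt{3/4}$. Also $\det(\mathbf I+LL^\top)\le e^{1/4}$. Consequently
$$\det U^+\ge2\det U. \tag{5}$$

> **Alg. 1** Regression with a learned metric
>
> **Input:** the stream and a parameter $\eta>0$.
>
> **Initialize** $U=\eta\mathbf I$ and $\Theta=0$, and open a window on round 1.
>
> **On round $t$:**
> 1. While $\omega_t>4$, close the window, apply (4), and open a new window on the same round.
> 2. Obtain $Q_t$ from Lemma 2.3 in the current window.
> 3. Output $P_t^\top=G_t=\Theta+Q_tU$.

### 2.3 Theoretical Analysis

Fix a run of Alg. 1. We attach to it a linear system driven by an arbitrary scalar stream $z$. The state $(u,\theta)\in\mathbb R^m\times\mathbb R^d$ starts at $(u_0,0)$. For each nonzero increment $\Delta Q_s$, including returns to zero, the system emits the vector
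$$\Delta Q_su\big/\sqrt{32\kappa\|\Delta Q_s\|_F}.$$
When a window closes, the state becomes
$$u^+=(\mathbf I+LL^\top)^{-1}\Big(Du+\sum_{s=r}^t\lambda_s(z_s-x_s^\top\theta)\Big),\qquad\theta^+=\theta+L^\top u^+, \tag{6}$$
and the system emits $L^\top u^+$. The *emitted energy* is the sum of the squared norms of the emitted vectors.

**Lemma 2.4.** *At all times, both $\|u\|$ and the square root of the emitted energy are at most $\|u_0\|+\frac32N(z)$.*

*Proof.* Let $\theta^*$ be a shortest path for $z$. When a window opens on round $r$, put $e=\theta_r^*-\theta$ and
$$\Phi^2=\|u\|^2+\|e\|^2+\text{energy emitted so far}.$$
Initially $\Phi\le\|u_0\|+\|\theta_1^*\|$.

Suppose that the window closes on round $t$, and let $\ell=\sum_{r<s\le t}\|\Delta\theta_s^*\|$. The sum in (6) equals $Le+\nu$, where $\nu=\sum_{r<s\le t}L_s\Delta\theta_s^*$ has norm at most $\ell/2$. With $e'=\theta_r^*-\theta^+$, equation (6) reads
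$$Du+\nu=u^+-Le',\qquad e=e'+L^\top u^+.$$
The cross terms cancel when we add the squared norms, so
$$\|Du+\nu\|^2+\|e\|^2\ge\|u^+\|^2+\|e'\|^2+\|L^\top u^+\|^2.$$
The other emissions of the window have energy $u^\top Au=\|u\|^2-\|Du\|^2$. Replacing $e'$ by $\theta_t^*-\theta^+$ changes that vector by at most $\ell$. The triangle inequality therefore gives $\Phi^+\le\Phi+\frac32\ell$.

The intervals $(r,t]$ are disjoint, so $\Phi\le\|u_0\|+\frac32N(z)$ at every opening. An unfinished window has emitted energy at most $\|u\|^2$, which completes the proof. ∎

For $z=y^v$ and $u_0=\eta v$, the state is always $(Uv,\Theta v)$. Indeed, $z_s-x_s^\top\Theta v=R_s^\top Uv$, so (6) is (4) applied to $v$. Lemma 2.4 thus bounds the operator norm of $U$. By (5), the number $K$ of closed windows satisfies
$$K\le m\log_2\Big(1+\frac{3\bar N}{2\eta}\Big),\qquad\bar N=\max_{\|v\|=1}N(y^v). \tag{7}$$
In particular, Step 1 terminates.

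Stack the vectors emitted on round $t$. Call the result $M_tv$ when $(u_0,z)=(\eta v,y^v)$, and $o_t(z)$ when $u_0=0$. The matrix $M_t$ is known on round $t$, and $o_t(z)$ is linear in $z_1,\dots,z_t$.

**Lemma 2.5.** *Put $\bar p=257\kappa^2(K+1)$ and $\bar q=K+256\kappa^2$. There are $p_t\ge0$ with $\sum_tp_t\le\bar p$ such that, for all $v$ and $z$,*
$$\|\Delta G_tv\|\le\sqrt{p_t}\,\|M_tv\|,\qquad\|G_tv\|^2\le\bar q\sum_{s\le t}\|M_sv\|^2, \tag{8}$$
$$\sum_t\|o_t(z)\|^2\le\tfrac94N(z)^2,\qquad\sum_t\|o_t(y^v)-M_tv\|^2\le\eta^2\|v\|^2. \tag{9}$$

*Proof.* Give an emission caused by $\Delta Q_s$ the weight $32\kappa\|\Delta Q_s\|_F$, and an emission $L^\top u^+$ the weight 1. Then $\Delta G_tv$ is the sum of the blocks of $M_tv$, each multiplied by the square root of its weight. Let $p_t$ be the total weight on round $t$. Each window has total weight at most $256\kappa^2+1$.

Likewise, $G_tv=\Theta v+Q_tUv$ is such a sum over at most $K$ closing emissions and the emissions of the current window. Cauchy–Schwarz gives both parts of (8). For (9), apply Lemma 2.4 to $(0,z)$ and to $(\eta v,0)$. ∎

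**Theorem 2.6.** *For $0<\eta\le1$, Alg. 1 has distortion $O(\sqrt{md\log(T/\eta)}\,\log T)$ at tolerance $\eta$.*

*Proof.* By (8) and (9),
$$V(Gv)\le\sqrt{\bar p}\Big(\sum_t\|M_tv\|^2\Big)^{1/2}\le\sqrt{\bar p}\,\big(\eta\|v\|+\tfrac32N(y^v)\big). \tag{10}$$
The path $\theta_t=y_t^vx_t$ shows that $\bar N\le2T$. Now use (7) and Lemma 2.1. ∎

### 2.4 Removing the Dependence on the Number of Outputs

We next build a single-output rule that is *linear* in the observed outputs. Applying such a rule to each output automatically applies it to every combination $y^v$.

Round $T$ up to a power of two. On each dyadic interval $I\subseteq[1,T]$ with $|I|\ge2$, run Alg. 1 with parameter $1/T$ on the $d$-output stream $(x_t,x_t)_{t\in I}$. Denote its objects by $G_t^I$, $M_t^I$ and $o_t^I$. These runs see only the inputs. For a singleton $I=\{t\}$, put $G_t^I=x_tx_t^\top$, $M_t^I=x_t^\top$, $o_t^I(z)=z_t$ and $p_t=1$.

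In every case, $x_t^\top G_t^I=x_t^\top$, and (8)–(10) hold on $I$ with $y_t^v=x_t^\top v$ and $\eta=1/T$. Since $\bar N\le1$, we may use the common values
$$\bar p=O(d^2\log^3T),\qquad\bar q=O(d\log^2T).$$

For each interval $I$ with a parent $\hat I$, define $Z_t^I=G_t^{\hat I}-G_t^I$ for $t\in I$, and $Z_t^I=0$ otherwise. For $t\in\hat I$, stack $M_t^{\hat I}$ and $M_t^I$ into $\mathbf M_t$, and stack $o_t^{\hat I}$ and $o_t^I$ into $\mathbf o_t$. The second blocks are zero outside $I$. Our rule is
$$\theta_t(z)=z_tx_t+\sum_IZ_t^I\beta_t^I(z),\qquad\beta_t^I(z)=\arg\min_\beta\ \frac{\|\beta\|^2}{T^2}+\sum_{s\in\hat I,\ s\le t}\|\mathbf M_s\beta-\mathbf o_s(z)\|^2. \tag{11}$$
It is online and linear in $z$. It interpolates because $x_t^\top Z_t^I=0$.

**Lemma 2.7.** *There is $\gamma=O(d\log^{3/2}T)$ with the following property. Fix $I$, a center $\beta_0$ and targets $w_s$. For $t\in\hat I$, let $\beta_t$ minimize*
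$$f_t(\beta)=T^{-2}\|\beta-\beta_0\|^2+\sum_{s\in\hat I,\ s\le t}\|\mathbf M_s\beta-w_s\|^2.$$
*Then the path $(Z_t^I\beta_t)_t$ has length at most $\gamma\sqrt{\mathcal E}$, where $\mathcal E=T^{-2}\|\beta_0\|^2+\sum_s\|w_s\|^2$. Also $V(Z^Iv)\le\gamma\|v\|$ for every $v$.*

*Proof.* Number the rounds of $\hat I$ from 1. Put $B_t=T^{-2}\mathbf I+\sum_{s\le t}\mathbf M_s^\top\mathbf M_s$ and $\rho_t=w_t-\mathbf M_t\beta_t$. Then
$$\delta_t:=\min f_t-\min f_{t-1}=\|\Delta\beta_t\|_{B_{t-1}}^2+\|\rho_t\|^2.$$
Evaluating the last objective at $\beta=0$ gives $\sum_t\delta_t\le\mathcal E$. Hence $\sum_t\|\mathbf M_t\beta_t\|^2\le4\mathcal E$.

Let $\mu_t$ be the largest eigenvalue of $\mathbf M_tB_{t-1}^{-1}\mathbf M_t^\top$. The optimality condition $B_{t-1}\Delta\beta_t=\mathbf M_t^\top\rho_t$ gives $\|\Delta\beta_t\|^2_{B_{t-1}}\le\mu_t\|\rho_t\|^2$, and therefore
$$\|\Delta\beta_t\|_{B_{t-1}}^2\le\frac{\mu_t}{1+\mu_t}\,\delta_t\le\delta_t\ln\frac{\det B_t}{\det B_{t-1}}.$$
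By (9), $\sum_t\mathbf M_t^\top\mathbf M_t\preceq8\mathbf I$. The logarithms thus sum to at most $\Lambda=d\ln(1+8T^2)$, and $\sum_t\|\Delta\beta_t\|_{B_{t-1}}\le\sqrt{\Lambda\mathcal E}$.

Let $G$ be $G^I$ or $G^{\hat I}$, on its own interval. Since $\Delta(G_t\beta_t)=\Delta G_t\beta_t+G_{t-1}\Delta\beta_t$, inequality (8) bounds the length of $(G_t\beta_t)$ by $(2\sqrt{\bar p}+\sqrt{\bar q\Lambda})\sqrt{\mathcal E}$. Setting a path to zero outside an interval at most doubles its length. So $\gamma=8\sqrt{\bar p}+4\sqrt{\bar q\Lambda}$ works. The last claim follows in the same way from (10). ∎

**Theorem 2.8.** *For every $m$, applying (11) to each output gives a separable learner of distortion $O(d\log^{5/2}T)$ at tolerance $0$.*

*Proof.* First consider a single change, $z_t=x_t^\top v\,\mathbf 1_{t\ge s}$. The matrices $Z_t^I$ sum to $G_t^{[1,T]}-x_tx_t^\top$, so
$$\theta_t(z)=\mathbf 1_{t\ge s}G_t^{[1,T]}v+\sum_IZ_t^I\big(\beta_t^I(z)-\mathbf 1_{t\ge s}v\big).$$
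The first term has length at most $\gamma\|v\|$ by (10). The other terms fall into three classes.

(i) If $\hat I$ lies before $s$, the term is zero.

(ii) If $s\in\hat I$, then $N(z)\le\|v\|$ on both $I$ and $\hat I$. By (9), Lemma 2.7 applies with $\mathcal E\le\frac92\|v\|^2$, and the term has length at most $5\gamma\|v\|$. There are $2\log_2T$ such intervals.

(iii) If $\hat I$ lies after $s$, then $z_t=x_t^\top v$ throughout $\hat I$. Thus $\beta_t^I(z)-v$ is the minimizer in Lemma 2.7 for center $-v$ and targets $\mathbf o_t(z)-\mathbf M_tv$. By (9), $\mathcal E\le3\|v\|^2/T^2$. There are fewer than $2T$ such intervals, and together they contribute at most $4\gamma\|v\|$.

Hence $V(\theta(z))=O(\gamma\log T)\|v\|$. Any scalar stream $z$ is a sum of single changes whose sizes add up to $N(z)$. By linearity, $V(\theta(z))=O(\gamma\log T)N(z)$ for every $z$, and $P_t^\top v=\theta_t(y^v)$ for every $v\in\mathbb R^m$. Apply Lemma 2.1. ∎

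### 2.5 Complexity

Alg. 1 changes its metric only $O(m\log(T/\eta))$ times, and each change requires a second-order cone program. However, it stores the current window, and Lemma 2.3 averages $2^m$ runs of Sellke's algorithm. Our upper bounds therefore concern what is possible online. They do not match the time or memory of MORES.

## 3 Hard Data Streams

Throughout this section $d\ge8$, $\eta\le1$ and $n=\lfloor d/2\rfloor$. By Lemma 2.1, it suffices to bound the constant $C$ in (2). Unused input and output coordinates are set to zero, and short streams are padded by repeating their last sample.

### 3.1 Turning Residual Errors into Coefficient Changes

A *template* is a list of pairs $(b_i,f_i)\in\mathbb R^k\times\mathbb R^m$, $1\le i\le S$, with $k\le n$ and $\|b_i\|,\|f_i\|\le1$. Define
$$F(v)=\|v\|+\min_\theta\Big(V(\theta)+2\sum_i|f_i^\top v-b_i^\top\theta_i|\Big).$$
We encode a template so that a residual costs the learner about $\sqrt n$ times what it costs the offline path.

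**Lemma 3.1.** *Let $T\ge nS$, and suppose that a learner satisfies (2) on all streams with $\|y_t\|\le n^{-1/2}$. Then there are matrices $\Theta_i\in\mathbb R^{k\times m}$ such that the matrix $E$ with rows $f_i^\top-b_i^\top\Theta_i$ satisfies, for every $v$,*
$$V(\Theta v)\le CF(v),\qquad\|Ev\|_1\le C\sqrt{2/n}\,F(v).$$

*Proof.* Stage $i$ consists of rounds $(i,1),\dots,(i,n)$. With independent uniform signs $\sigma_{il}$, present
$$x=(\sigma_{il}b_i/\sqrt n,\ e_l)\in\mathbb R^k\times\mathbb R^n,\qquad y=\sigma_{il}f_i/\sqrt n,$$
both divided by $\|x\|\in[1,\sqrt2]$. For a model $(\theta,w)$ of $y^v$, the constraint is
$$w_l=\sigma_{il}\,(f_i^\top v-b_i^\top\theta)/\sqrt n.$$
Given any path $\theta$, an offline model can satisfy all of stage $i$ with one vector $w$ of norm $|f_i^\top v-b_i^\top\theta_i|$. Hence $V(P^\top v)\le CF(v)$ for every choice of signs.

Let $\Theta_{il}$ be the first $k$ rows of the learner's $P^\top$ just before round $(i,l)$. At that moment the model is independent of $\sigma_{il}$. Averaging over that sign, the distance from $P^\top v$ to the new hyperplane is at least $|f_i^\top v-b_i^\top\Theta_{il}v|/\sqrt{2n}$.

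Put $\Theta_i=n^{-1}\sum_l\mathbb E\Theta_{il}$. Jensen's inequality gives $\mathbb EV(P^\top v)\ge\sqrt{n/2}\,\|Ev\|_1$. For each $l$, the path $(\Theta_{il}v)_i$ is a projected subsequence of $P^\top v$. Averaging these paths gives $V(\Theta v)\le\mathbb EV(P^\top v)$. ∎

When $k$ is a power of two, let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, and let $h_1^\top,\dots,h_k^\top$ be its rows.

### 3.2 Arbitrary Learners

**Theorem 3.2.** *If $d\ge8$, $T\ge d^3$ and $\eta\le1$, every learner has distortion at least $c\sqrt{d\min(m,d)}$.*

*Proof.* Let $k$ be the largest power of two not exceeding $\min(m,n)$, and use only $k$ outputs. Put $\tau=\lceil\sqrt{kn}\,\rceil$. The template consists of $\tau$ copies of the cycle
$$(e_1/\tau,e_1),\dots,(e_k/\tau,e_k),\ (h_1/\tau,0),\dots,(h_k/\tau,0).$$
It needs $2k\tau n\le d^3$ rounds. The choice $\theta=0$ gives $F(e_j)\le4\tau$, and the constant choice $\theta=\tau h_j$ gives $F(h_j)\le4\tau$.

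Fix a cycle, and temporarily replace all its matrices $\Theta_i$ by the first one, written $\tau Z$. The residuals in direction $v$ then have total size $\|(\mathbf I-Z)v\|_1+\|HZv\|_1$. Summed over the $2k$ directions $e_j$ and $h_j$, this is at least
$$\sum_j\|(\mathbf I-Z)h_j\|_1+\sum_j\|HZe_j\|_1\ge\sqrt k\operatorname{tr}(\mathbf I-Z)+\sqrt k\operatorname{tr}Z=k^{3/2}.$$
Here we tested against the sign vectors $\sqrt k\,h_j$ and $\sqrt k\,He_j$.

An increment $g$ of $\Theta_iv$ inside the cycle changes the total size of that cycle's residuals by at most $(\|g\|_1+\|Hg\|_1)/\tau\le2\|g\|/\sqrt n$. Summing over cycles and applying Lemma 3.1,
$$\tau k^{3/2}\le\sum_v\Big(\|Ev\|_1+\frac{2V(\Theta v)}{\sqrt n}\Big)\le2k\cdot4\tau C\,\frac{\sqrt2+2}{\sqrt n}.$$
Thus $C\ge\sqrt{kn}/28$. ∎

### 3.3 Learners with Independent Outputs

**Theorem 3.3.** *If $d\ge8$, $m\ge3$, $T\ge d^3$ and $\eta\le1/(3d)$, every separable learner has distortion at least $cd$.*

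*Proof.* Let $\mathcal A_1,\mathcal A_2,\mathcal A_3$ be the rules for the first three outputs. Let $|\alpha|\le1$, and suppose that the scalar streams $z$, $z'$ and $z+\alpha z'$ are bounded by $1/2$. Present them as three outputs. The combination $(1,\alpha,-1)$ vanishes identically, so (2) gives
$$V\big(\mathcal A_1(z)+\alpha\mathcal A_2(z')-\mathcal A_3(z+\alpha z')\big)\le2C\eta.$$
The case $\alpha=0$ compares $\mathcal A_1$ with $\mathcal A_3$. Combining the two cases gives
$$V\big(\mathcal A_1(z+\alpha z')-\mathcal A_1(z)-\alpha\mathcal A_2(z')\big)\le4C\eta.$$
Also $V(\mathcal A_1(0))\le C\eta$.

Now take an $n$-output stream with $\|y_t\|\le1/2$ and a unit $v\in\mathbb R^n$. Adding the terms of $y^v=\sum_iv_iy^{e_i}$ one at a time gives
$$V\Big(\sum_iv_i\mathcal A_2(y^{e_i})\Big)\le V(\mathcal A_1(y^v))+(4n+1)C\eta\le C\big(N(y^v)+(4n+2)\eta\big).$$
Since $(4n+2)\eta\le1$ and $n^{-1/2}\le1/2$, the learner that applies $\mathcal A_2$ to all $n$ outputs satisfies the hypothesis of Lemma 3.1. The proof of Theorem 3.2 now gives $C\ge n/40$. ∎

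### 3.4 Long Streams

**Theorem 3.4.** *If $d\ge8$, $m,T\ge d^{6d}$ and $\eta\le1$, every learner has distortion at least $cd^{3/2}$.*

*Proof.* We may assume $C\le d^2$. Let $k$ be the largest power of two not exceeding $n$. Put $B=18kd^2$ and $S=B^{2k+1}$, so that $nS\le d^{6d}$. Extend the sign vector $\sqrt k\,h_j$ periodically to a sequence $\chi_j$. Use $S$ outputs and the template
$$f_i=e_i,\qquad b_i=\big(B^{-2j}\chi_j(i)\big)_{j=1}^k.$$
For $0\le j\le k$, partition $[1,S]$ into consecutive *$j$-blocks* of length $B^{2j+1}$. Fix $j\ge1$, and consider the directions $v=\chi_j\mathbf 1_I$.

Suppose first that $I$ is a $j$-block. The path equal to $B^{2j}e_j$ on $I$ and zero elsewhere has no residual. Thus $F(v)\le\sqrt{|I|}+2B^{2j}\le3|I|/B$, and
$$v^\top Ev\le\|Ev\|_1\le3C|I|/B. \tag{12}$$

Suppose next that $I$ is a $(j-1)$-block. The zero path gives $F(v)\le3|I|$, so $V(\Theta v)\le3C|I|$. We have
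$$v^\top Ev=|I|-\sum_{p=1}^kB^{-2p}\sum_{i\in I}\chi_j(i)\chi_p(i)(\Theta_iv)_p.$$
The term $p=j$ is at most $B^{-2j}|I|\cdot3C|I|=3C|I|/B$. For $p\ne j$, the sequence $\chi_j\chi_p$ sums to zero over every period, and $I$ consists of whole periods. Summation by parts bounds the term by $B^{-2}k\cdot3C|I|$. Since $B\ge k^2$,
$$v^\top Ev\ge(1-6C/B)|I|. \tag{13}$$

Sum (13) over all $(j-1)$-blocks, and subtract the sum of (12) over all $j$-blocks. The entries $E_{ii'}$ that remain are those for which $i$ and $i'$ share a $j$-block but not a $(j-1)$-block. They have coefficients $\pm1$, so their absolute values sum to at least $(1-9C/B)S\ge S/2$.

These sets of entries are disjoint for different $j$. Hence some column satisfies $\|Ee_i\|_1\ge k/2$. But $F(e_i)\le3$, so Lemma 3.1 gives $k/2\le3C\sqrt{2/n}$. Thus $C\ge k\sqrt n/9$. ∎

## 4 Related Work

We discuss three groups of earlier work.

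**Online multiple-output and drifting regression:** Our question comes from the learned metrics of [1], which build on [2] and are related to [4], [5]. Moroshko and Crammer [12] and Jacobsen and Cutkosky [13] bound squared-loss regret against drifting single-output models. Their criterion does not charge for the learner's own movement.

**Convex body chasing:** Friedman and Linial [8] introduced the problem and proved a $\sqrt d$ lower bound by revealing one coordinate at a time. Lemma 3.1 uses their construction inside each stage. Antoniadis et al. [9] obtained the ratio $2^{O(d)}$ for affine subspaces. The closest results are the $O(\min(d,\sqrt{d\log T}))$ bounds of Sellke [6] and Argue et al. [7]. Christianson [11] recently showed that linear dependence on the dimension is necessary for general convex bodies in every norm. Argue, Gupta and Guruganesh [10] replace the ambient dimension by the dimension of the requests, which here is $m(d-1)$.

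All these results concern one fixed norm. Applied in $\mathbb R^{m\times d}$, they give $O(\sqrt{md\log T})$ for one known metric. Lemma 2.3 replaces the factor $\sqrt m$ by $\sqrt{\log T}$, and Theorems 2.6 and 2.8 cover all metrics with one path. For many outputs, our lower bounds exceed the single-output upper bounds, both at polynomial horizons and at unrestricted horizons.

**Sources of the techniques:** The energy identity in Lemma 2.4 is of the kind used in the $H^\infty$ analysis of LMS [14]. Determinant doubling appears in barycentric spanners [15], and the log-determinant estimate in Lemma 2.7 is standard in online ridge regression [16]. Rule (11) is modeled on the local-to-global construction of linear extension operators [17], which are not online. The use of Hadamard matrices against linear projections goes back to Sobczyk [18]. The accumulation over scales in Theorem 3.4 is analogous to Peetre's obstruction to linear extension from $L^1$ [19].

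## 5 Conclusions

We studied learners whose coefficient changes and residual errors must be competitive under every output metric at once. For $d\ge8$, $T\ge d^3$ and $0<\eta\le1/(3d)$, the optimal distortion is $\sqrt{d\min(m,d)}$, and the optimum for three or more independently treated outputs is $d$, both up to logarithmic factors in $T$ and $1/\eta$. Under this criterion, coupling the outputs gives a polynomial gain when they are far fewer than the inputs, and at most a polylogarithmic gain once $m\ge d$. It remains open to attain these bounds efficiently, to remove the tolerance from Theorem 2.6, and to decide whether $d^{3/2}$ is the correct order at unrestricted horizons.
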